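\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DX}{\mathcal{D}_X}
\newcommand{\Dsep}{\mathcal{D}_{\mathrm{sep}}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{Joint Network-Source Coding: The Exact Worst-Case Price of
Separation for a Gaussian Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much bandwidth is lost when a source is multicast over
error-free links by a separate scheme: an arbitrary
multiple-description code whose descriptions are delivered, as if
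they were independent messages, by an arbitrary lossless network
code. For an iid Gaussian source under squared error, and sinks with
$K$ distinct distortion targets, we prove that the supremum of the
loss over all directed networks is a factor of exactly $K$. The
networks we construct are very large and run at low rates per source
sample. In them, a joint code brings every sink arbitrarily close to
its own max-flow bound, while no separate scheme does appreciably
better than serving the $K$ classes of sinks one at a time. For the
same source, the loss is at most $5/2$ if every target is at most a
third of the variance, and less than $3.15$ if no node other than
the source has more outgoing than incoming capacity.
\end{abstract}

\section{Introduction}

\subsection{Joint and Separate Coding: Problem Formulation}

Sarshar and Wu \cite{sw} gave the name joint network-source coding
(JNSC) to the task of conveying one source through a capacitated
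network to many sinks, each of which may reconstruct it with a
different distortion. They asked which distortion vectors are
achievable, and obtained an inner bound by routing the packets of a
multiple-description code (MDC). Their scheme keeps a digital
interface: one code turns the source into bit strings, and another
moves those strings without regard to their meaning. If the best
scheme with such an interface were always optimal, or nearly so,
JNSC would reduce to two classical problems. This paper shows that it
does not, and determines how large the loss can be.

An instance consists of:\\
(1) A finite directed graph $G\langle V,E\rangle$, with a source node
$s$ and a set $T$ of sinks.\\
(2) A capacity $R(e)$ for each edge, in nats per source sample. The
max-flow from $s$ to $t\in T$ is denoted by $\lambda_t$.\\
(3) An iid source $X$, observed at $s$ and reconstructed under mean
squared error. Except in Corollary~\ref{cor:sub}, $X$ is standard
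Gaussian, so that its distortion-rate function is
$D_X(\rho)=e^{-2\rho}$.

A code for $n$ samples is a finite schedule of transmissions, each an
arbitrary function of what its sender has seen. The logarithms of the
alphabet sizes used on $e$ add up to at most $nR(e)$. Let $\DX(R)$ be
the closure of the set of vectors $\bd=(d_t;t\in T)$ for which some
code gives each sink $t$ a distortion of at most $d_t$. The cut-set
bound says that $d_t\ge D_X(\lambda_t)$.

A \emph{separate scheme} is specified by a finite set $\chi$ of
descriptions, their rates $w_\mu$ ($\mu\in\chi$), and a demand set
$A_t\subseteq\chi$ for each sink. It achieves $\bd$ if both of the
following hold as $n\to\infty$.\\
(S1) There are MDCs with rates tending to $w_\mu$ in which the
descriptions in $A_t$ give distortion at most $d_t+o(1)$.\\
(S2) There are network codes that take independent uniform messages
$M_\mu$ at $s$, with rates tending to $w_\mu$, and deliver
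$(M_\mu;\mu\in A_t)$ to each $t$ with vanishing error probability.

Let $\Dsep(R)$ be the closure of the set of vectors so achieved. The
descriptions may be unbalanced, and the network code may be nonlinear
and may mix different descriptions. This class is much wider than the
single-description baseline called separate in \cite{sw}. It contains
the rainbow network flows of \cite{sw}, layered multicast with coding
across layers, and priority encoding \cite{pet} combined with network
coding \cite{cwj}.

For a target $\bd\in\DX(R)$ with all $d_t<1$, the \emph{price of
separation} is
\[
\beta^*(\bd)=\inf\{\beta>0:\bd\in\Dsep(\beta R)\}.
\]
If $\bd$ takes $K$ distinct values then $\beta^*(\bd)\le K$, because
each class of sinks can be served by its own multicast \cite{acly}.
Our main result is that this bound cannot be improved for any $K$.

Several neighboring questions have been answered. Channel coding on
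noisy point-to-point links can be split off without loss
\cite{je,tcds}. Source coding and network coding cannot always be
separated when correlated sources are observed at \emph{different}
nodes \cite{rjce}. Within MDC itself, algebraic dependence between
descriptions is known to help \cite{sp}. The closest work is that of
Tian, Chen, Diggavi and Shamai \cite{tcds}, who bound the loss of
separation in lossy multicast additively, by half a bit per
additional sink under squared error. Such a bound does not control
the ratio of bandwidths at low rates. The classical example in which
separation fails for one source uses a noisy broadcast channel. We
know of no earlier unbounded gap for one Gaussian source over
error-free links.

\subsection{Quantized Projections: a Tool for JNSC}

Take two source samples, viewed as a point in the plane, and $k$
lines through the origin. The side of each line on which the point
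falls is a one-bit description, and all $k$ descriptions are equally
good. Together they only specify one of $2k$ sectors. A relay that is
told the sector, at a cost of $\log_2(2k)$ bits, can therefore
produce any of them. For $k$ independent messages it would need $k$
bits.

This alone proves nothing, since a separate scheme may choose other
descriptions, for instance $k$ copies of one bit. The task is to
build a network in which every choice is bad. We use the following
observations.

$\centerdot$ Coarsely quantized projections on nearly orthogonal
directions combine almost without loss. A related property of
low-rate descriptions is studied in \cite{oez}.\\
$\centerdot$ As in the example, a low-dimensional subspace contains
many directions whose quantized projections have small joint entropy.
Independent messages cannot imitate both properties. If unrelated
directions are assigned different messages, then a random
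low-dimensional family of directions is assigned many messages. We
prove this by hypercontractivity, in the spirit of the sampling
theorem of Klartag and Regev \cite{kr}.\\
$\centerdot$ A relay can be forced to add up its inputs, by hiding
from it which input matters downstream. This idea comes from the
Zosin--Khuller graphs \cite{zk} and their use in network coding
\cite{cfs}. We supply the information needed to cancel the unwanted
terms only through low-dimensional families.\\
$\centerdot$ Once weak sinks are forced to decode mostly the same
messages, the entropy left for stronger sinks decreases level by
level, as in multilevel diversity coding \cite{yz}.

Section~\ref{sec:net} defines the network. Section~\ref{sec:main}
states the results and proves the lower bound on the price.
Section~\ref{sec:upper} proves the upper bounds, which show that a
large price requires both low rates and unbalanced nodes.

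\section{The Projection Network}\label{sec:net}

Fix $K\ge2$ and $\epsilon\in(0,1)$, and put $\eta=\epsilon/4$. We
write $[k]=\{1,\dots,k\}$. The network depends on the following data.

(1) \emph{A quantizer.} Let $\xi$ be standard Gaussian in
$\mathbb{R}^{n_0}$. Let $Q:\mathbb{R}^{n_0}\to\mathbb{Z}_L$ be a
nearest-neighbor quantizer with $L\ge2$ distinct codewords and ties
broken in a fixed order. Let $\phi(\xi)=\E[\xi\,|\,Q(\xi)]$. We
choose $n_0$ and $Q$ so that
\begin{equation}\label{eq:gamma}
\gamma:=\E\|\phi(\xi)\|^2\ge2(1-\eta)\ln L .
\end{equation}
The rate-distortion theorem allows this, since
$\gamma=n_0-\E\|\xi-\phi(\xi)\|^2$ and $1-e^{-2\rho}>2(1-\eta)\rho$
for small $\rho>0$. The choice depends only on $\epsilon$.

(2) \emph{Integer parameters.} Let $m=\lceil5K/\eta\rceil$. Let
$\ell$ be the least positive integer for which
$\kappa=\ell(\ell+2)n_0$ satisfies $4m^3\kappa e^{-\ell/8}\le1$. Put
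\[
q=(2m^3\kappa)^2,\quad r=mq^2,\quad
N=\lceil r^{K-1}/\eta^2\rceil .
\]
With $\delta=q^{-2/3}+2e^{-\ell/8}$, these choices give
\begin{equation}\label{eq:par}
m^3\kappa\delta\le1,\quad q\ge3m^2(1+\kappa),\quad r\ge2m(1+\kappa).
\end{equation}

(3) \emph{A unit of capacity,} $C=(\ln L)/(Nn_0)$.

(4) \emph{Directions and cubes.} A direction is a vector
$h\in\{\pm1\}^N$. Let $\Pi$ be the set of all maps
$\pi:[N]\to[\ell]$. For $c\in\{\pm1\}^\ell$, let $h\cdot c^\pi$ be
the direction whose $k$th coordinate is $h_kc_{\pi(k)}$. A
\emph{cube} is a set
\[
P(h,\pi)=\{h\cdot c^\pi: c\in\{\pm1\}^\ell\}.
\]
It contains $h$, and $P(h',\pi)=P(h,\pi)$ for each $h'\in P(h,\pi)$.

We describe the graph in terms of links. A \emph{link of width $k$}
is an edge of capacity $kC$ whose head is a new node. If the link is
\emph{fed by the source}, its tail is $s$. If it is \emph{fed by}
other links, its tail is a new node that receives one edge from the
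head of each feeder, with that feeder's capacity. In any code, the
content of such a link is a function of the contents of its feeders.

For each cube there is a \emph{cube link} of width $\kappa$, fed by
the source. All other links have width one and are called
\emph{lines} or \emph{mixers}. The lines form layers
$\cL_{K-1},\dots,\cL_0$, and each line $u$ has a direction $h(u)$ as
its label. The top layer $\cL_{K-1}$ has one line for each direction,
fed by the source. For $j=K-2,\dots,0$ define
\[
\Sigma_j=(\cL_{j+1}\times\Pi)^{m-1},\qquad
\cL_j=\cL_{j+1}\times\Sigma_j .
\]
An element $\sigma=((u_2,\pi_2),\dots,(u_m,\pi_m))$ of $\Sigma_j$ is
called a \emph{setting}. We say that a pair $(u_i,\pi_i)$, and any
setting containing it, \emph{names} the line $u_i$ and the cube link
$P(h(u_i),\pi_i)$. The wiring is as follows.

$\centerdot$ For every multiset of $m$ lines of $\cL_{j+1}$ there is
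one mixer, fed by those lines.\\
$\centerdot$ The line $(u,\sigma)\in\cL_j$ has label $h(u)$. It is
fed by the mixer of $\{u,u_2,\dots,u_m\}$ and by the cube links named
by $\sigma$.

Thus the content of $(u,\sigma)$ is determined by the contents of $u$
and of the links named by $\sigma$. Also
$\cL_j=\{\pm1\}^N\times\Sigma_{K-2}\times\dots\times\Sigma_j$, and
the first coordinate is the label.

For $0\le j\le K-1$, a \emph{$j$-bundle} is a tuple
$(u_a;a\in[r]^j)$ of lines of $\cL_0$. It is \emph{good} if
\begin{equation}\label{eq:good}
\sum_{a\ne a'}\varrho_{aa'}^2\le\eta r^j,\qquad
\varrho_{aa'}=\frac{\langle h(u_a),h(u_{a'})\rangle}{N}.
\end{equation}
For each good $j$-bundle there is a sink of level $j$, which receives
an edge of capacity $C$ from the head of each line in the bundle. We
identify the sink with its bundle. This completes a finite acyclic
network, in which $\lambda_t\le r^jC$ at level $j$. The target is
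\begin{equation}\label{eq:target}
d_t^*=1-2(1-\eta)^2r^jC\qquad\text{for $t$ of level $j$.}
\end{equation}

It remains to weight the sinks. A \emph{random $j$-bundle} consists
of the lines
\begin{equation}\label{eq:bundle}
u_a=\bigl(v_a,\sigma_{j-1}(a_1,\dots,a_{j-1}),\dots,
\sigma_1(a_1),\sigma_0\bigr),
\end{equation}
where all the $v_a\in\cL_j$ and all the
$\sigma_k(a_1,\dots,a_k)\in\Sigma_k$ are independent and uniform. For
$j=0$ it is one uniform line of $\cL_0$. A sink $t$ of level $j$ gets
the weight
\[
p_t=r^{-j}\Pr\{\text{the random $j$-bundle equals }t\}.
\]

\section{Achievability and Converse Results}\label{sec:main}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $X$ be standard Gaussian, $K\ge2$ and $\epsilon\in(0,1)$. In the
projection network the $K$-valued vector $\bd^*$ belongs to $\DX(R)$,
and
\[
d_t^*\le D_X\bigl((1-\epsilon)\lambda_t\bigr)\qquad\forall t\in T.
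\]
For every $\beta>0$ and every $\bd\in\Dsep(\beta R)$,
\[
\sum_{t}p_t(1-d_t)\le\frac{\beta}{(1-\epsilon)K}\sum_tp_t(1-d_t^*).
\]
In particular, $\beta^*(\bd^*)\ge(1-\epsilon)K$.
\end{thm}

The matching upper bound is part (a) of the next theorem. For a
target $\bd$ let $\rho_t=\frac12\ln(1/d_t)$, and call
$\Lambda=\max_t\rho_t/\min_t\rho_t$ its \emph{spread}.

\begin{thm}\label{thm:upper}
Let $X$ be standard Gaussian. In any network, let $\bd\in\DX(R)$ take
$K$ distinct values, all less than one.\\
(a) $\beta^*(\bd)\le\min\{K,1+\ln\Lambda\}$.\\
(b) If $d_t\le1/3$ for all $t$, then $\beta^*(\bd)\le5/2$.\\
(c) If every node other than $s$ has at least as much incoming as
outgoing capacity, then $\beta^*(\bd)\le\frac32(1+\ln3)<3.15$.
\end{thm}

Part (c) covers all networks of symmetric full-duplex links. Part (a)
is the known priority-encoding argument.

The two theorems show that the supremum of $\beta^*$ over all
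networks and $K$-valued targets is exactly $K$. They also nearly
settle the dependence on the spread. For $\epsilon=1/2$ we have
$m=O(K)$, $\ell=O(\ln K)$ and $r=K^{O(1)}$. The spread of $\bd^*$ is
at most $2r^{K-1}=e^{O(K\ln K)}$. Hence the worst price among targets
of spread at most $\Lambda$ lies between
$\Omega(\ln\Lambda/\ln\ln\Lambda)$ and $1+\ln\Lambda$. We do not
close this last gap. Nor have we tried to keep the network small: for
fixed $\epsilon$ it has $\exp(K^{O(K)})$ nodes.

Theorem~\ref{thm:main} will follow from one achievability theorem and
one converse theorem. We begin with the joint code.

\begin{thm}\label{thm:ach}
A code of block length $Nn_0$ gives every sink $t$ of the projection
network a distortion of at most $d_t^*$. Moreover,
$\sum_tp_t(1-d_t^*)\ge2(1-\eta)^3KC$.
\end{thm}

\begin{IEEEproof}
Split the block into $X_1,\dots,X_N\in\mathbb{R}^{n_0}$. For a
direction $h$ put
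\[
\xi_h=N^{-1/2}\sum_{k}h_kX_k,\qquad y_h=Q(\xi_h)\in\mathbb{Z}_L .
\]
A link of width $k$ can carry $k$ symbols of $\mathbb{Z}_L$ per
block.

The cube link $P=P(h,\pi)$ carries the whole family
$(y_{h'};h'\in P)$. To see that it fits, write
\[
\xi_{h\cdot c^\pi}=\sum_{i=1}^\ell c_i\zeta_i,\qquad
\zeta_i=N^{-1/2}\sum_{k:\pi(k)=i}h_kX_k .
\]
The comparison of the distances to two codewords is the sign of an
affine function. So the family is determined by the signs, in
$\{-,0,+\}$, of $2^\ell\binom L2$ affine functions of
$(\zeta_1,\dots,\zeta_\ell)\in\mathbb{R}^{\ell n_0}$. By the standard
count of the faces of a hyperplane arrangement, $k$ affine functions
on $\mathbb{R}^D$ have at most
$\sum_{i\le D}2^i\binom ki\le(2k+1)^D$ sign patterns. The family
therefore takes at most $(2^\ell L^2)^{\ell n_0}\le L^\kappa$ values.

Every line $u$ carries $y_{h(u)}$. In the top layer the source
provides this. Below it, each mixer carries the sum modulo $L$ of its
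$m$ inputs, counted with multiplicity. The tail of $(u,\sigma)$ reads
$y_{h(u_2)},\dots,y_{h(u_m)}$ from its cube links and subtracts them
from that sum.

Consider a sink of level $j$ with labels $h^a$, $a\in[r]^j$. It knows
each $\phi(\xi_{h^a})$, and it outputs
\[
\hat X_k=N^{-1/2}\sum_ah^a_k\,\phi(\xi_{h^a}).
\]
Each $\xi_h$ is standard Gaussian, so
$\E\langle X,\hat X\rangle=r^j\gamma$. The vectors $\xi_{h^a}$ and
$\xi_{h^{a'}}$ have cross-covariance $\varrho_{aa'}I$. Since $\phi$
has mean zero, its Hermite expansion gives
\[
\E\langle\phi(\xi_{h^a}),\phi(\xi_{h^{a'}})\rangle
=\sum_{i\ge1}\gamma_i\varrho_{aa'}^i
\]
with $\gamma_i\ge0$ and $\sum_i\gamma_i=\gamma$. This is at most
$\gamma|\varrho_{aa'}|$ in absolute value. By (\ref{eq:good}),
\[
\E\|\hat X\|^2\le\gamma\sum_{a,a'}\varrho_{aa'}^2
\le(1+\eta)r^j\gamma .
\]
Hence $\E\|X-\hat X\|^2\le Nn_0-(1-\eta)r^j\gamma$, which is at most
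$Nn_0d_t^*$ by (\ref{eq:gamma}).

Finally, the labels of a random $j$-bundle are independent and
uniform. The sum in (\ref{eq:good}) thus has mean at most
$r^{2j}/N\le\eta^2r^j$, and by Markov's inequality the bundle is good
with probability at least $1-\eta$. Each of the $K$ levels
contributes at least $2(1-\eta)^3C$ to $\sum_tp_t(1-d_t^*)$.
\end{IEEEproof}

The converse concerns lossless network coding only.

\begin{thm}\label{thm:conv}
Suppose that rates $w_\mu$ and demand sets $A_t$ satisfy (S2) in the
projection network with capacities $\beta R$. Write
$w(A)=\sum_{\mu\in A}w_\mu$. Then
\[
\sum_tp_t\,w(A_t)\le(1+\eta)\beta C .
\]
\end{thm}

We prove it through four lemmas. Take the sequence of codes in (S2).
Divide by $n$ the joint entropy of each set of messages and link
contents, and pass to a subsequence along which these finitely many
numbers converge. From now on $H$ and $I$ denote the limits, which
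obey all Shannon inequalities. A set of links stands for its
contents, and $M_A=(M_\mu;\mu\in A)$. Put $A_t=\emptyset$ for a
bundle $t$ that is not good. Then:\\
(E1) $H(M_A)=w(A)$ for every $A\subseteq\chi$.\\
(E2) Links of total width $k$ have entropy at most $k\beta C$.\\
(E3) A link fed by other links has zero entropy given them.\\
(E4) $H(M_{A_t}|\,t)=0$ for every bundle $t$, by Fano's inequality.

Throughout the converse, $\E$ and $\Pr$ refer to random choices of
\emph{links}. Entropies are evaluated with those choices fixed.

The first lemma says that a rare event remains rare inside a random
cube. We use the notation $z\cdot c^\pi$ in any dimension $N'$.

\begin{lem}\label{lem:cube}
Let $f:\{\pm1\}^{N'}\to[0,1]$ have mean $p\le q^{-2}$. Let
$z\in\{\pm1\}^{N'}$, $\pi:[N']\to[\ell]$ and $c\in\{\pm1\}^\ell$ be
independent and uniform. Then
\[
\E_{z,\pi}\Bigl[\bigl(\E_cf(z\cdot c^\pi)\bigr)^2\Bigr]\le\delta p .
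\]
\end{lem}

\begin{IEEEproof}
Let $\tilde c$ be an independent copy of $c$. The left side equals
$\E[f(z\cdot c^\pi)f(z\cdot\tilde c^{\,\pi})]$. Given $c$ and
$\tilde c$, the two arguments are uniform, and their coordinate pairs
are independent with correlation
$\varrho=\langle c,\tilde c\rangle/\ell$. The conditional expectation
is therefore $\sum_S\varrho^{|S|}\hat f(S)^2$, in terms of the
Fourier--Walsh coefficients of $f$. Bonami's hypercontractive
inequality \cite[Ch.~9]{od} gives
\[
\sum_S2^{-|S|}\hat f(S)^2\le\bigl(\E f^{3/2}\bigr)^{4/3}\le p^{4/3}.
\]
This bounds the conditional expectation when $|\varrho|\le1/2$.
Otherwise it is at most $p$, and by Hoeffding's inequality this case
has probability at most $2e^{-\ell/8}$.
\end{IEEEproof}

For the next three lemmas fix $j$ with $0\le j\le K-2$, and put
$b=r^j\beta C$. Split the data of the random $j$-bundle
(\ref{eq:bundle}) into three independent uniform parts. The lines
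$v_a\in\cL_j=\cL_{j+1}\times\Sigma_j$ give an array $\bv$ of $r^j$
lines of $\cL_{j+1}$ and an array $\bsig$ of $r^j$ settings from
$\Sigma_j$. The third part, $\tau$, consists of the settings
$\sigma_k(\cdot)$ with $k<j$.

Fix any value of $\tau$, and write $A(\bv,\bsig)$ for the demand set
of the resulting bundle. By (E1), (E2) and (E4),
\begin{equation}\label{eq:Ab}
w(A(\bv,\bsig))\le b .
\end{equation}
Let $J$ be the set of links named by $\tau$. There are
$\sum_{k<j}r^k\le2r^{j-1}$ settings in $\tau$, and each names links
of total width less than $m(1+\kappa)$. So (\ref{eq:par}) gives
\begin{equation}\label{eq:J}
H(J)\le b .
\end{equation}
By (E3) and (E4), the messages in $A(\bv,\bsig)$ are determined by
$J$ together with the $r^j$ lines $(\bv(a),\bsig(a))$ of $\cL_j$.
Here ``determined'' means that the conditional entropy is zero.

Call a description $\mu$ \emph{rare for $\bsig$} if
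$\Pr_{\bv}\{\mu\in A(\bv,\bsig)\}\le q^{-2}$. Let $B(\bv,\bsig)$ be
the set of members of $A(\bv,\bsig)$ that are rare for $\bsig$. Then
\begin{equation}\label{eq:rare}
\Pr\nolimits_{\bv}\{\mu\in B(\bv,\bsig)\}\le q^{-2}
\qquad\forall\mu,\bsig .
\end{equation}

To bound the rate of the rare descriptions we compare $m$ bundles
that use the same mixers. A \emph{column} is an array, indexed by
$a\in[r]^j$, of elements of $\cL_{j+1}\times\Pi$. Draw independent
uniform columns $\omega_i=(\bu_i,\bpi_i)$, $i\in[m]$. The columns
other than the $i$th, taken in order, form an array $\omega_{-i}$ of
settings. Put
\[
B_i=B(\bu_i,\omega_{-i}).
\]
Each $B_i$ is distributed as $B(\bv,\bsig)$. Let $Y$ be the set of
mixers of the multisets $\{\bu_1(a),\dots,\bu_m(a)\}$, $a\in[r]^j$.
Let $Z$ be the set of cube links named by the $m$ columns. Then
\begin{equation}\label{eq:YZ}
H(Y)\le b,\qquad H(Z)\le m\kappa b .
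\end{equation}
Every line $(\bu_i(a),\omega_{-i}(a))$ is fed by links in $Y\cup Z$,
so
\begin{equation}\label{eq:dec}
H(M_{B_i}\,|\,Y,Z,J)=0\qquad\forall i\in[m].
\end{equation}

We show first that the sets $B_i$ are almost disjoint, and then that
their union is small.

\begin{lem}\label{lem:pair}
$\sum_{i<k}\E\,w(B_i\cap B_k)\le b$.
\end{lem}

\begin{IEEEproof}
Fix $i<k$ and let $\alpha=\E\,w(B_i\cap B_k)$. Draw independent
copies $\omega_i^x$ and $\omega_k^y$, $x,y\in[q]$, of these two
columns, and keep one copy of each other column. Let $O_{xy}$ be the
set $B_i\cap B_k$ computed with $\omega_i^x$ and $\omega_k^y$.

Suppose $x\ne x'$, and condition on all columns except
$\omega_i^{x'}$. This fixes $O_{xy}$. By (\ref{eq:rare}) applied to
$B_i$, any given $\mu$ lies in $O_{x'y'}$ with conditional
probability at most $q^{-2}$. Hence
$\E\,w(O_{xy}\cap O_{x'y'})\le q^{-2}\alpha$. If $y\ne y'$ the same
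bound follows by using $B_k$. With $O=\bigcup_{x,y}O_{xy}$,
Bonferroni's inequality gives
\[
\E\,w(O)\ge q^2\alpha-\binom{q^2}{2}q^{-2}\alpha
\ge\frac{q^2\alpha}{2}.
\]

On the other hand, the mixers involved are fed by lines named in the
columns. So by (\ref{eq:dec}), $M_O$ is determined by $J$ and the
links named by the $2q+m-2$ columns. The links named by one column
have entropy at most $(1+\kappa)b$. Since $q\ge m$, (\ref{eq:J})
gives $w(O)\le3q(1+\kappa)b$. Thus $\alpha\le6(1+\kappa)b/q$. Summing
over fewer than $m^2/2$ pairs and using (\ref{eq:par}) finishes the
proof.
\end{IEEEproof}

\begin{lem}\label{lem:union}
The set $U=B_1\cup\dots\cup B_m$ has $\E\,w(U)\le3b$.
\end{lem}

\begin{IEEEproof}
By (\ref{eq:dec}), (\ref{eq:J}) and (\ref{eq:YZ}),
\[
w(U)=I(M_U;Z)+H(M_U|Z)\le I(M_U;Z)+2b .
\]
We must show that $\E\,I(M_U;Z)\le b$.

Order $\chi$, and put $\iota_\mu=I(M_\mu;Z\,|\,M_\nu,\nu<\mu)$. Then
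$0\le\iota_\mu\le w_\mu$ and $\sum_\mu\iota_\mu\le m\kappa b$. The
messages are independent, so conditioning on more of the other
messages can only increase the information between $M_\mu$ and $Z$.
The chain rule therefore gives
\begin{equation}\label{eq:chain}
I(M_U;Z)\le\sum_{\mu\in U}\iota_\mu
\le\sum_{i=1}^m\sum_{\mu\in B_i}\iota_\mu .
\end{equation}

Let $N'=Nr^j$. Concatenate the labels of the lines in $\bu_i$ into
$\bh_i\in\{\pm1\}^{N'}$, and regard $\bpi_i$ as a single uniform map
$[N']\to[\ell]$. Draw fresh independent uniform vectors
$c_1,\dots,c_m\in\{\pm1\}^\ell$, and set
$\bz_i=\bh_i\cdot c_i^{\bpi_i}$. Then $\bz_i,\bpi_i,c_i$ are
independent and uniform, and $\bh_i=\bz_i\cdot c_i^{\bpi_i}$.

Let $\mathcal F=(\bz_i,\bpi_i;i\in[m])$. Since
$P(\bh_i(a),\bpi_i(a))=P(\bz_i(a),\bpi_i(a))$, the set of links $Z$
is a function of $\mathcal F$. Hence so is every $\iota_\mu$. Put
$g_{i\mu}=\Pr\{\mu\in B_i\,|\,\mathcal F\}$. We claim that
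\begin{equation}\label{eq:g}
\E\,g_{i\mu}^2\le\delta\Pr\{\mu\in B_i\}.
\end{equation}
Indeed, for a given $\omega_{-i}$ define
\[
f(\bh)=\Pr\{\mu\in B_i\,|\,\omega_{-i},\ \bh_i=\bh\}.
\]
Its mean is $\Pr\{\mu\in B_i|\omega_{-i}\}$, which is at most
$q^{-2}$ by (\ref{eq:rare}). The set $B_i$ is a function of
$\omega_{-i}$, of $\bh_i$, and of the coordinates of the lines in
$\bu_i$ other than their labels. These last coordinates are
independent of everything else. Consequently
\[
\Pr\{\mu\in B_i\,|\,\mathcal F,\omega_{-i}\}
=\E_cf(\bz_i\cdot c^{\bpi_i}).
\]
Apply Lemma~\ref{lem:cube} for each $\omega_{-i}$ and average. The
second moment of this conditional probability is then at most
$\delta\Pr\{\mu\in B_i\}$, and Jensen's inequality yields
(\ref{eq:g}).

By the Cauchy--Schwarz inequality, (\ref{eq:g}) and (\ref{eq:Ab}),
\begin{align*}
\E\sum_{\mu\in B_i}\iota_\mu&=\E\sum_\mu\iota_\mu g_{i\mu}\\
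&\le\Bigl(\E\sum_\mu\iota_\mu\Bigr)^{1/2}
\Bigl(\sum_\mu w_\mu\E\,g_{i\mu}^2\Bigr)^{1/2}\\
&\le(m\kappa b)^{1/2}(\delta b)^{1/2}.
\end{align*}
With (\ref{eq:chain}) and (\ref{eq:par}) this gives
$\E\,I(M_U;Z)\le(m^3\kappa\delta)^{1/2}b\le b$.
\end{IEEEproof}

The last lemma says that $r$ bundles with common settings decode few
distinct messages in all.

\begin{lem}\label{lem:div}
Let $\bv_1,\dots,\bv_r$ and $\bsig$ be independent and uniform. Then
\[
\E\,w\Bigl(\bigcup_{x=1}^rA(\bv_x,\bsig)\Bigr)\le\frac{5rb}{m}.
\]
\end{lem}

\begin{IEEEproof}
By Bonferroni's inequality and Lemmas \ref{lem:pair} and
\ref{lem:union},
\[
m\,\E\,w(B(\bv,\bsig))=\sum_i\E\,w(B_i)\le4b .
\]
So the descriptions that are rare for $\bsig$ contribute at most
$4rb/m$. For each $\bsig$, (\ref{eq:Ab}) gives
$\sum_\mu w_\mu\Pr_{\bv}\{\mu\in A(\bv,\bsig)\}\le b$. The
descriptions that are not rare therefore have total rate at most
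$q^2b=rb/m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
For a random $j$-bundle $t$ put
\[
H_j=r^{-j}\,\E\,H(t),\qquad F_j=r^{-j}\,\E\,w(A_t).
\]
The sum to be bounded is $F_0+\dots+F_{K-1}$.

Let $j\le K-2$ and let $t$ be a random $(j+1)$-bundle. Fixing the
last index $a_{j+1}=x$ splits it into $j$-bundles $t_1,\dots,t_r$. By
(\ref{eq:bundle}), each of them is a random $j$-bundle. They share
$\bsig$ and $\tau$, and their arrays $\bv_x$ are independent. Let
$A=\bigcup_xA_{t_x}$. By (E1) and (E4),
\begin{align*}
H(t)&\le H(M_A)+\sum_xH(t_x\,|\,M_{A_{t_x}})\\
&=w(A)+\sum_x\bigl(H(t_x)-w(A_{t_x})\bigr).
\end{align*}
Take expectations, apply Lemma~\ref{lem:div} for each $\tau$, and
divide by $r^{j+1}$. This gives
\[
H_{j+1}\le H_j-F_j+5\beta C/m .
\]
Also $H_0\le\beta C$ and $F_{K-1}\le H_{K-1}$. Adding these
inequalities, we obtain
$\sum_jF_j\le(1+5K/m)\beta C\le(1+\eta)\beta C$.
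\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Theorem~\ref{thm:ach} shows that $\bd^*\in\DX(R)$. The bound on
$d_t^*$ follows from (\ref{eq:target}), $1-x\le e^{-x}$ and
$\lambda_t\le r^jC$.

In a separate scheme, (S1) implies
$d_t\ge D_X(w(A_t))\ge1-2w(A_t)$. By Theorem~\ref{thm:conv},
\[
\sum_tp_t(1-d_t)\le2(1+\eta)\beta C ,
\]
and this inequality extends to the closure $\Dsep(\beta R)$. Compare
it with the last statement of Theorem~\ref{thm:ach}, and use
$(1-\eta)^3/(1+\eta)\ge1-4\eta=1-\epsilon$.
\end{IEEEproof}

The price is also unbounded for every nondegenerate subgaussian
source, and in particular for every bounded one.

\begin{cor}\label{cor:sub}
Let $X$ be iid with mean zero and variance one, and suppose that
$\E e^{\theta X}\le e^{v\theta^2/2}$ for all real $\theta$. Under
squared error, the projection network has $\bd^*\in\DX(R)$ and
$\beta^*(\bd^*)\ge(1-\epsilon)K/v$.
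\end{cor}

\begin{IEEEproof}
For achievability we rotate the source, as in \cite{asaw}. Take $2^k$
blocks of length $Nn_0$ and apply the orthonormal Walsh--Hadamard
transform across the blocks. Run the code of Theorem~\ref{thm:ach} on
each transformed block, and invert the transform at the sinks. That
code respects the capacities for every input. The transformed blocks
have only two distinct laws, both with identity covariance, and both
tend to the standard Gaussian law as $k\to\infty$. The reconstruction
is a bounded function of the block and is continuous off finitely
many hyperplanes. Hence the distortions tend to their Gaussian
values.

For the converse, let $W$ be any discrete function of $X^n$. The
variational formula for relative entropy gives, for every
$\theta\in\mathbb{R}^n$,
\[
\langle\theta,\E[X^n|W]\rangle
\le D(P_{X^n|W}\|P_{X^n})+v\|\theta\|^2/2 .
\]
Taking $\theta=\E[X^n|W]/v$ and averaging shows that
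$\E\|\E[X^n|W]\|^2$ is at most $2v$ times the entropy of $W$. So (S1)
implies $1-d_t\le2v\,w(A_t)$, and Theorem~\ref{thm:conv} applies as
before.
\end{IEEEproof}

\section{Achievability with Separate Codes}\label{sec:upper}

It remains to prove Theorem~\ref{thm:upper}. We use three known
results.\\
(1) A message can be multicast to any set of sinks at any rate below
their least max-flow \cite{acly}.\\
(2) The Gaussian source is successively refinable: it can be coded in
finitely many layers so that each prefix of total rate $\rho$ gives
distortion approaching $e^{-2\rho}$ \cite{ec}.\\
(3) Suppose that every node other than $s$ in a directed multigraph
has in-degree at least its out-degree. Then for each $k$ there are
$k$ arc-disjoint arborescences rooted at $s$, not necessarily
spanning, such that every node $t$ lies in at least
$\min\{k,\lambda(s,t)\}$ of them. Here $\lambda(s,t)$ is the maximum
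number of arc-disjoint paths from $s$ to $t$ \cite{bfj}.

The next lemma turns any joint code into a carrier for refinement
layers. Treating the joint code as a broadcast channel is the method
of \cite{tcds}, and the information estimate is a differential form
of one in \cite{tmd}. In this section $I$ is ordinary mutual
information.

\begin{lem}\label{lem:refine}
Let $\bd\in\DX(R)$, and let $T'=\{t:d_t<1/3\}$. Suppose that all
sinks in $T'$ have the first layer, of rate $\frac12\ln3$, of a
successively refinable code. Then a lossless network code with
capacities $\frac32R$ can deliver further layers that bring each
$t\in T'$ arbitrarily close to a distortion of at most $d_t$.
\end{lem}

\begin{IEEEproof}
By continuity of the rates below, we may assume that a code of length
$n$ attains $\bd$. Let $W_t$ be all that $t$ receives in this code.
Let $(Y_\theta)_{\theta\ge0}$ be observations of $X^n$ in white
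Gaussian noise at signal-to-noise ratio $\theta$, coupled so that
each is a degraded version of the later ones. The relation between
mutual information and minimum mean squared error \cite{gsv} gives
\[
\frac{d}{d\theta}I(W_t;Y_\theta)=\frac12\Bigl[\frac n{1+\theta}
-\mathrm{mmse}(X^n|W_t,Y_\theta)\Bigr].
\]
Combining the sink's reconstruction linearly with $Y_\theta$ shows
that the last term is at most $n/(1/d_t+\theta)$. Put
$\theta_t=(1/d_t-3)/2$. For $\theta\le\theta_t$ we have
$1/d_t+\theta\ge3(1+\theta)$, so the derivative is at least
$n/(3(1+\theta))$.

Let $\vartheta_1<\vartheta_2<\cdots$ be the distinct values of
$\theta_t$ on $T'$, and let $\vartheta_0=0$. Whenever
$\vartheta_k\le\theta_t$,
\[
I(W_t;Y_{\vartheta_k}|Y_{\vartheta_{k-1}})
\ge\frac n3\ln\frac{1+\vartheta_k}{1+\vartheta_{k-1}} .
\]
Repeated use of the code is a memoryless broadcast channel from $X^n$
to $(W_t)$. Apply superposition coding with auxiliary variables
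$Y_{\vartheta_k}$ and successive decoding \cite[Ch.~5]{egk}. It
delivers a $k$th message, at any rate below the displayed bound, to
all sinks with $\theta_t\ge\vartheta_k$.

With capacities $\frac32R$, the messages decoded by $t$ therefore
have total rate approaching $\frac12\ln(1+\theta_t)$ per source
sample. Used as refinement layers, they give the distortion
\[
\frac1{3(1+\theta_t)}=\frac{2d_t}{3(1-d_t)}\le d_t .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
The cut-set bound gives $\rho_t\le\lambda_t$ for all $t$.

(a) Let $\rho^{(1)}<\dots<\rho^{(K)}$ be the values of $\rho_t$, and
let $\rho^{(0)}=0$. Layer $k$ has rate $\rho^{(k)}-\rho^{(k-1)}$ and
is needed only by sinks of max-flow at least $\rho^{(k)}$. It can be
multicast with capacities $(1-\rho^{(k-1)}/\rho^{(k)})R$. Each of
these $K$ factors is at most one. For $k\ge2$ it is also at most
$\ln(\rho^{(k)}/\rho^{(k-1)})$. Adding them gives both bounds.

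(b) Here $\lambda_t\ge\frac12\ln3$ for all $t$, so capacities $R$
suffice to multicast the first layer. Now apply
Lemma~\ref{lem:refine}.

(c) We send the first layer by a rainbow network flow in the sense of
\cite{sw}. The balance condition defines a rational polyhedral cone,
so after increasing the capacities by an arbitrarily small proportion
we may assume that they are rational. Choose $k$ so that every
$3kR(e)$ is an integer, and replace each edge $e$ by that many
parallel arcs. Take $k$ arborescences as in (3).

Split the source block into $k$ equal parts and code each by
successive refinement. Send the first layer of the $i$th part along
the $i$th arborescence. Each arc carries at most $(\ln3)/(2k)$ nats
per source sample, so capacities $(\frac32\ln3)R$ suffice.

Sink $t$ receives the first layer of at least a fraction
$\min\{1,3\lambda_t\}$ of the parts. Its distortion is therefore at
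most
\[
\max\{1/3,\,1-2\lambda_t\}\le\max\{1/3,\,d_t\}.
\]
This satisfies every sink with $d_t\ge1/3$. A sink with $d_t<1/3$ has
$\lambda_t>\frac12\ln3>1/3$, so it receives the first layer of all
the parts. Lemma~\ref{lem:refine} serves these sinks with additional
capacities $\frac32R$.
\end{IEEEproof}

\end{document}
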